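\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proofof}[1]{\par\noindent\emph{Proof of #1.}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ball}{\mathcal{B}}

\title{Dominance of Lur'e systems beyond the circle criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The circle criterion for $p$-dominance guarantees that a Lur'e feedback system has a $p$-dimensional asymptotic behavior. We improve it by means of frequency-dependent multipliers. For a strictly proper plant, a compact convex set of slopes and a fixed rate, such multipliers characterize dominance with a homogeneous storage, which constrains attractors in the same way as a quadratic one. For the sectors of the circle criterion, explicit multipliers give a strictly larger margin unless a constant gain already destroys dominance at the circle margin. For scalar plants of relative degree at least two we obtain a closed-form test of Popov type. It proves oscillations in a loop for which the circle criterion for $2$-dominance fails at every rate.
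\end{abstract}

\section{Introduction}

Absolute stability theory deduces the behavior of a nonlinear feedback loop from the frequency response of its linear part. Miranda-Villatoro, Forni and Sepulchre \cite{MFS} carried this approach over to multistable and oscillatory systems. Their circle criterion, evaluated on the line $\Re s=-\lambda$, provides a quadratic storage with $p$ negative eigenvalues. The loop is then $p$-dominant \cite{FS}, and its limit sets are those of a $p$-dimensional system. Closely related conditions are due to R.~A.~Smith \cite{Smith80,Smith86} and Miklav\v{c}i\v{c} \cite{Mik}. Later developments include dominance margins \cite{PFS}, graphical tests for multivariable linear loops \cite{CCS}, and the infinite-dimensional theory of Anikushin \cite{Ani}. The last work explains that the frequency inequality is optimal for quadratic cones, and remarks that more general cones call for a non-quadratic frequency theorem.

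In stability analysis the circle criterion is superseded by the Popov and Zames--Falb multipliers. Dominance, however, is a differential property, and the slope of the nonlinearity along a trajectory acts as a time-varying gain. The classical multipliers do not apply to such gains \cite{KS,HDC}. Theorems on differential and incremental integral quadratic constraints are available \cite{WM,CKFS}, but they need valid multipliers as an input.

The present paper supplies such multipliers. They exploit the fact that a real time-varying gain cannot shift the phase of an oscillation without creating harmonics. We consider strictly proper plants and a constant rate, and prove the following for every $p$.
\begin{enumerate}
\item[(i)] For a compact convex set of slopes, a frequency inequality with a dynamic multiplier is necessary and sufficient for $p$-dominance with a homogeneous storage (Theorem~\ref{th:kyp}). Every solution then tracks a solution of a Lipschitz system in $\RE^p$ (Theorem~\ref{th:track}).
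\item[(ii)] For scalar plants of relative degree at least two, a sharp inequality of Opial type gives a three-parameter criterion that contains the circle criterion (Theorem~\ref{th:popov}). It needs no bound on the curvature of the nonlinearity.
\item[(iii)] For the scalar and multivariable sectors of \cite{MFS}, the circle margin is exact if and only if it equals the margin for constant gains. In every other case explicit multipliers improve it (Theorem~\ref{th:strict}).
\end{enumerate}
For a family of fourth-order plants with $p=2$, the criterion in (ii) is asymptotically exact and gains a factor tending to $\pi/2$ over the circle criterion at its best rate.

For $p=0$ it is well known that the circle criterion is not necessary for stability under time-varying gains. Converse Lyapunov theorems \cite{MP} and refined criteria \cite{Bar} exist in that case; see also \cite{Meg}, and \cite{RM} for the use of harmonics in robustness analysis. Dominance of discrete-time switched systems is characterized by families of cones in \cite{BJ}. The proof of (i) combines classical techniques, which we credit where they are used. The explicit multipliers and statements (ii) and (iii) are, to our knowledge, new.

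Section~\ref{sec:time} treats homogeneous storages in the time domain. Section~\ref{sec:freq} gives the frequency-domain characterization and the two inequalities behind our multipliers. Section~\ref{sec:beyond} derives the improved criteria, and Section~\ref{sec:ex} applies them to an oscillator.

{\small\medskip\noindent\textbf{Notation.}
$\mathbb{C}_+$ and $\mathbb{C}_-$ are the open right and left half planes, and $|\cdot|$ is the Euclidean norm. For matrices $\|\cdot\|$ is the spectral norm, and for signals it is the norm of $L^2=L^2(\RE)$. $H^\nu$ is the Sobolev space on the whole real line; functions in $H^1$ tend to zero at $\pm\infty$. The unitary Fourier transform of $v$ is $\hat v$. The transpose and the conjugate transpose of $a$ are $a^\top$ and $a^*$. The letter $c$ denotes positive constants whose value may change.\par}

\section{Homogeneous storages in the time domain}\label{sec:time}

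\subsection{Absolute dominance of Lur'e systems}

We study the system
\begin{equation}\label{eq:lure}
\dot x=Ax+Bu,\qquad y=Cx,\qquad u=-\varphi(y),\qquad x\in\RE^n,
\end{equation}
with transfer function $G(s)=C(sI-A)^{-1}B$. The map $\varphi$ is $C^1$, and its Jacobian $\partial\varphi(y)$ takes values in a compact convex set $\K$ of real matrices. After a loop transformation we may assume that $0\in\K$. We fix a rate $\lambda\ge0$ and write
\[
A_K=A+\lambda I-BKC,\qquad G_\lambda(s)=G(s-\lambda)=C(sI-A_0)^{-1}B .
\]
Dominance of the loop with $\varphi=0$ requires that
\begin{equation}\label{eq:split}
A_0\text{ has $p$ eigenvalues in $\mathbb{C}_+$ and $n-p$ eigenvalues in $\mathbb{C}_-$,}
\end{equation}
and we assume this throughout.

The differential sector $[K_1,K_2]$ of \cite{MFS} consists of the matrices $K$ such that $|(K-\frac12(K_1+K_2))y|\le\frac12|(K_2-K_1)y|$ for all $y$. Centering the sector and rescaling the output turn it into a ball $\Ball_r=\{K:\|K\|\le r\}$. In these coordinates the circle criterion for $p$-dominance is \eqref{eq:split} together with
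\begin{equation}\label{eq:circle}
r\|G_\lambda(j\omega)\|<1\qquad\text{for all }\omega\in\RE .
\end{equation}

\begin{definition}\label{def:dom}
A \emph{homogeneous storage} is a function $V\in C^1(\RE^n)$ with $V(az)=a^2V(z)$ for all real $a$. The loop is \emph{absolutely $p$-dominant} on $\K$ with rate $\lambda$ if there are a homogeneous storage $V$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:diss}
\partial V(z)A_Kz\le-\varepsilon|z|^2\qquad\text{for all }z\in\RE^n,\ K\in\K,
\end{equation}
and a splitting $\RE^n=X_-\oplus X_+$ with $\dim X_-=p$ such that $V<0$ on $X_-\setminus\{0\}$ and $V>0$ on $X_+\setminus\{0\}$.
\end{definition}

By Euler's identity, \eqref{eq:diss} says that $\dot V+2\lambda V\le-\varepsilon|\delta x|^2$ along the linearization of \eqref{eq:lure}. For $V(z)=z^\top Pz$ this is strict $p$-dominance in the sense of \cite{MFS,FS}. The sign conditions follow from \eqref{eq:split} and \eqref{eq:diss}. Indeed, integration along $\dot z=A_0z$ shows that $V$ is positive on the stable subspace of $A_0$ and negative on the unstable one.

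A \emph{gain} is a measurable function $K:\RE\to\K$. Averaging $\partial\varphi$ over a segment gives $\varphi(y_1)-\varphi(y_2)=K(y_1-y_2)$, where $K\in\K$ depends continuously on $(y_1,y_2)$. Hence, for two solutions of \eqref{eq:lure}, the function $z=e^{\lambda t}(x_1-x_2)$ satisfies
\begin{equation}\label{eq:ltv}
\dot z=A_{K(t)}z
\end{equation}
for some gain.

\subsection{Existence of a storage}

The next theorem is in the spirit of the dichotomy theory of Sacker and Sell \cite{SS}. The storage is a smoothed version of Willems' required supply \cite{Wil}.

\begin{theorem}\label{th:time}
Under \eqref{eq:split}, the following are equivalent.
\begin{enumerate}
\item[i)] The loop is absolutely $p$-dominant on $\K$ with rate $\lambda$.
\item[ii)] There is no gain for which \eqref{eq:ltv} has a nonzero solution bounded on $\RE$.
\item[iii)] There is $\gamma>0$ such that, for every gain and every $z\in H^1$,
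\begin{equation}\label{eq:est}
\|z\|\le\gamma\|d\|,\qquad d:=\dot z-A_{K(t)}z .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proofof}{Theorem \ref{th:time}}
\underline{i) $\Rightarrow$ ii)}. Along a bounded solution $V$ is bounded, so \eqref{eq:diss} gives $z\in L^2$ and then $z\in H^1$. Thus $V(z(t))\to0$ as $t\to\pm\infty$, and integrating \eqref{eq:diss} over $\RE$ gives $z=0$.

\underline{ii) $\Rightarrow$ iii)}. For $i\in\mathbb{Z}$ put $a_i=\max_{[i,i+1]}|z|$ and $b_i=\|d\|_{L^2(i,i+1)}$. We claim that there is an integer $N$, independent of $z$ and of the gain, such that
\begin{equation}\label{eq:local}
a_0\le\tfrac12\max_{|i|\le N}a_i+N\max_{|i|\le N}b_i .
\end{equation}
Otherwise, for each $N$ take a counterexample $(z_N,K_N)$ scaled so that $\max_{|i|\le N}a_i=1$. Then $a_0>1/2$, and $b_i<1/N$ for $|i|\le N$. On each compact interval, $z_N$ is bounded in $H^1$ for large $N$. Along a subsequence, $z_N$ converges locally uniformly and $K_N$ converges weakly in $L^2_{\rm loc}$. The limit of $K_N$ is a gain because $\K$ is closed and convex. Passing to the limit in the integral equation gives a nonzero solution of \eqref{eq:ltv} with $|z|\le1$, which contradicts ii).

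Since $(a_i)$ is bounded, translating and iterating \eqref{eq:local} gives
\[
a_i\le N\sum_{l\ge0}2^{-l}\max_{|k-i|\le(l+1)N}b_k .
\]
Therefore $\|z\|\le\|a\|_{\ell^2}\le N\sum_{l\ge0}2^{-l}(2(l+1)N+1)^{1/2}\|d\|$.

\underline{iii) $\Rightarrow$ i)}. Define
\[
W(z_0)=\inf\int_{-\infty}^0\left(\gamma^2|d|^2-|z|^2\right)dt,
\]
where the infimum is over all gains and all $z\in H^1(-\infty,0)$ with $z(0)=z_0$. The choice $z=e^tz_0$ gives $W(z_0)\le c|z_0|^2$. Extending any competitor by $e^{-t}z_0$ for $t>0$ and applying \eqref{eq:est} gives $W(z_0)\ge-c|z_0|^2$. Also $W(az_0)=a^2W(z_0)$. Writing $z=e^tz_0+\tilde z$ with $\tilde z(0)=0$ shows that $W$ is an infimum of continuous functions of $z_0$, so it is Borel measurable.

Let $K\in\K$ and $\|E\|\le1/(2\gamma)$. Prolong a competitor by the solution of $\dot z=(A_K+E)z$, along which $d=Ez$. This gives
\begin{equation}\label{eq:W}
W(e^{(A_K+E)t}z_0)-W(z_0)\le-\tfrac34\int_0^t|e^{(A_K+E)s}z_0|^2ds,\qquad t\ge0 .
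\end{equation}
Let $\eta$ be a smooth probability density on the $n\times n$ matrices. Choose its support so close to $I$ that every $M$ in it satisfies $|Mz|^2\ge\frac23|z|^2$ for all $z$ and $\|MA_KM^{-1}-A_K\|\le1/(2\gamma)$ for all $K\in\K$. Set $V(z)=\int W(Mz)\eta(M)\,dM$. For invertible $S$,
\[
V(Sz)=|\det S|^{-n}\int W(Mz)\,\eta(MS^{-1})\,dM,
\]
which is smooth in $S$. Taking $S=I+(z'-z)z^\top/|z|^2$ shows that $V(z')$ is smooth near any $z\neq0$. By homogeneity, $V\in C^1(\RE^n)$. Now apply \eqref{eq:W} with $A_K+E=MA_KM^{-1}$ and $z_0=Mz$, and average over $M$:
\[
V(e^{A_Kt}z)-V(z)\le-\tfrac12\int_0^t|e^{A_Ks}z|^2ds .
\]
Differentiation at $t=0$ gives \eqref{eq:diss}.
\end{proofof}

\begin{remark}
The first step of the proof uses only the decay of $V$ and the bound $|V|\le c|z|^2$. So if the loop is not absolutely dominant, some time-varying gain admits no storage with these two properties, even a time-dependent one. This is the sense in which our conditions are exact. We do not claim that dominance is necessary for a particular autonomous system to have simple attractors.
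\end{remark}

When $\K$ is a polytope, for instance a scalar sector, a storage can always be found by linear matrix inequalities. For stability, rational certificates of this kind are due to Ahmadi and El Khadir \cite{AE}.

\begin{corollary}\label{cor:lmi}
Assume \eqref{eq:split} and let $\K$ be a polytope. The loop is absolutely $p$-dominant if and only if there are $l\ge0$ and a homogeneous polynomial $P$ of degree $2l+2$ such that
\begin{equation}\label{eq:sos}
2l\,P(z)\,z^\top A_Kz-|z|^2\partial P(z)A_Kz-|z|^{2l+4}
\end{equation}
is a sum of squares for every vertex $K$.
\end{corollary}

\begin{proofof}{Corollary \ref{cor:lmi}}
With $V=P/|z|^{2l}$, the form \eqref{eq:sos} equals $-|z|^{2l+2}(\partial V(z)A_Kz+|z|^2)$. This proves sufficiency. Conversely, approximate a storage in $C^1$ on the unit ball by an even polynomial. Multiplying its homogeneous components by powers of $|z|^2$ gives a form $P$ with the same values on the unit sphere. If the approximation is close enough, $P/|z|^{2l}$ satisfies \eqref{eq:diss} for some $\varepsilon>0$, and after scaling we have $\varepsilon=2$. The forms \eqref{eq:sos} are then positive definite. By Reznick's theorem \cite{Rez}, a positive definite form times $|z|^{2k}$ is a sum of squares for all large $k$. It remains to replace $(P,l)$ by $(|z|^{2k}P,l+k)$.
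\end{proofof}

The level $l=0$ is the quadratic test of \cite{MFS,FS}.

\subsection{Asymptotic behavior}

Giving up quadratic storages does not weaken the conclusions. The proof below uses Smith's amenable solutions \cite{Smith86}, weighted $L^2$ spaces as in \cite{Mik}, and a continuation argument as in \cite{CKFS}.

\begin{theorem}\label{th:track}
Let the loop be absolutely $p$-dominant on $\K$ with rate $\lambda\ge0$, and let $\partial\varphi\in\K$. There are a Lipschitz vector field $F$ on $\RE^p$ and a bi-Lipschitz embedding $h:\RE^p\to\RE^n$ with the following property. For every solution $x$ of \eqref{eq:lure} there is a solution of $\dot\xi=F(\xi)$ such that
\[
e^{\lambda t}|x(t)-h(\xi(t))|\to0\qquad\text{as }t\to+\infty .
\]
If $x$ is bounded for $t\ge0$, then $h$ conjugates the flows on the $\omega$-limit sets of $\xi$ and $x$.
\end{theorem}

\begin{proofof}{Theorem \ref{th:track}}
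Both \eqref{eq:split} and \eqref{eq:diss} survive a small increase of $\lambda$, so we assume $\lambda>0$. The field $f(x)=Ax-B\varphi(Cx)$ is globally Lipschitz. Call a solution \emph{amenable} if $e^{\lambda t}x(t)\to0$ as $t\to-\infty$.

We first show that every solution $x$ tracks an amenable one. Let $\tilde x=\chi x$, where $\chi$ is smooth, $\chi=0$ for $t\le0$ and $\chi=1$ for $t\ge1$. Then $d=e^{\lambda t}(f(\tilde x)-\dot{\tilde x})$ belongs to $L^2$. For $\theta\in[0,1]$ define $T_\theta:H^1\to L^2$ by
\[
T_\theta z=\dot z-A_0z+\theta N(z),\qquad
N(z)=e^{\lambda t}B\left[\varphi(C\tilde x+e^{-\lambda t}Cz)-\varphi(C\tilde x)\right].
\]
We have $N(z_1)-N(z_2)=BK(t)C(z_1-z_2)$ for some gain, so $N$ is Lipschitz on $L^2$, say with constant $L$. Since $\theta K$ is also a gain, \eqref{eq:est} gives $\|z_1-z_2\|\le\gamma\|T_\theta z_1-T_\theta z_2\|$.

By \eqref{eq:split} and the Fourier transform, $T_0$ is bijective. If $T_\theta$ is bijective and $|\theta'-\theta|\gamma L<1$, then for each $d'\in L^2$ the map $z\mapsto T_\theta^{-1}(d'-(\theta'-\theta)N(z))$ is a contraction of $L^2$. Hence $T_{\theta'}$ is bijective. After finitely many steps we obtain $z\in H^1$ with $T_1z=d$. Substitution shows that $x_a=\tilde x+e^{-\lambda t}z$ solves \eqref{eq:lure}. As $z(\pm\infty)=0$, this solution is amenable and $e^{\lambda t}|x-x_a|\to0$ as $t\to+\infty$.

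Let $\mathcal{M}$ be the union of the amenable orbits. For two amenable solutions, $V(e^{\lambda t}(x_1-x_2))$ is nonincreasing and tends to zero at $-\infty$. Hence $V\le0$ on differences of points of $\mathcal{M}$. Write $z=(z_-,z_+)\in X_-\oplus X_+$ and identify $X_-$ with $\RE^p$. The compact set $\{V\le0,\ |z|=1\}$ does not meet $X_+$, so $|z_+|\le c|z_-|$ whenever $V(z)\le0$. Thus $\mathcal{M}$ is the graph of a Lipschitz map $g$ on a subset of $\RE^p$. Extend $g$ to a Lipschitz map on $\RE^p$, and put $h(\xi)=(\xi,g(\xi))$ and $F(\xi)=f(h(\xi))_-$. Every amenable solution is of the form $h(\xi(t))$ with $\dot\xi=F(\xi)$, which proves the tracking property.

If $x$ is bounded for $t\ge0$, then so is $\xi$, and $\omega(x)=h(\omega(\xi))$. Solutions in $\omega(x)$ are bounded on $\RE$ and therefore amenable. This gives the conjugacy.
\end{proofof}

Bounded solutions of scalar equations converge, and planar systems obey the Poincar\'e--Bendixson theorem. We therefore obtain the following.

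\begin{corollary}\label{cor:simple}
Under the assumptions of Theorem~\ref{th:track}:
\begin{itemize}
\item if $p=0$, all solutions converge to the same fixed point;
\item if $p=1$, each bounded solution converges to a fixed point;
\item if $p=2$, the $\omega$-limit set of a bounded solution is a periodic orbit or contains a fixed point.
\end{itemize}
\end{corollary}

\section{Homogeneous storages in the frequency domain}\label{sec:freq}

\subsection{A Kalman--Yakubovich--Popov lemma with dynamic multipliers}

We use integral quadratic constraints \cite{MR} on the whole time axis.

\begin{definition}
Let $\nu\ge0$ be an integer. Let $\Pi(\omega)$ be a measurable Hermitian matrix function whose blocks $\Pi_{yy}$, $\Pi_{yu}$, $\Pi_{uu}$ are bounded by $c(1+|\omega|)^{2\nu}$, $c(1+|\omega|)^{\nu}$ and $c$, respectively. We call $\Pi$ a \emph{differential multiplier} of order $\nu$ for $\K$ if
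\[
\sigma(y,u):=\int_\RE\begin{bmatrix}\hat y\\ \hat u\end{bmatrix}^*\Pi(\omega)\begin{bmatrix}\hat y\\ \hat u\end{bmatrix}d\omega\ \ge0
\]
whenever $y\in H^\nu$ is real and $u=-K(t)y$ for some gain.
\end{definition}

The relation $u=-K(t)y$ is unchanged by exponential weights. This is why one class of multipliers serves all rates and all degrees of dominance.

\begin{theorem}[Multiplier criterion for $p$-dominance]\label{th:kyp}
Assume \eqref{eq:split}. The loop is absolutely $p$-dominant on $\K$ with rate $\lambda$ if and only if there are $\varepsilon>0$ and a differential multiplier $\Pi$, of an order $\nu$ for which $G(s)=O(|s|^{-\nu})$ at infinity, such that
\begin{equation}\label{eq:fdi}
\begin{bmatrix}G_\lambda(j\omega)\\ I\end{bmatrix}^*\Pi(\omega)\begin{bmatrix}G_\lambda(j\omega)\\ I\end{bmatrix}\le-\varepsilon I\qquad\text{for all }\omega\in\RE .
\end{equation}
In that case $\Pi$ can be chosen rational and of order zero.
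\end{theorem}

\begin{proofof}{Theorem \ref{th:kyp}}
Let $R:L^2\to H^1$ be the bounded operator with symbol $(j\omega I-A_0)^{-1}$. By Theorem~\ref{th:time} it suffices to compare \eqref{eq:fdi} with \eqref{eq:est}.

\underline{Sufficiency}. Take $z\in H^1$ and a gain, and put $u=-KCz$, so that $z=R(Bu+d)$. Let $y=CRBu$ and $e=CRd$. Then $\|y\|_{H^\nu}\le c\|u\|$, $\|e\|\le c\|d\|$ and $-Ky=u+Ke$. The form $\sigma$ is bounded on $H^\nu\times L^2$, so
\[
0\le\sigma(y,u+Ke)\le\sigma(y,u)+c\|u\|\|d\|+c\|d\|^2 .
\]
By \eqref{eq:fdi}, $\sigma(y,u)\le-\varepsilon\|u\|^2$. Hence $\|u\|\le c\|d\|$, and \eqref{eq:est} follows.

\underline{Necessity}. Take $y\in L^2$ and $u=-K(t)y$, and put $z=RBu$ and $e=y-Cz$. Then $\dot z-A_{K(t)}z=-BKe$, so $\|z\|\le c\|e\|$ by \eqref{eq:est}. Consequently $\varepsilon(\|y\|^2+\|u\|^2)\le\|e\|^2$ for a fixed $\varepsilon>0$. This says that
\[
\Pi=\begin{bmatrix}I&-G_\lambda\end{bmatrix}^*\begin{bmatrix}I&-G_\lambda\end{bmatrix}-\varepsilon I
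\]
is a differential multiplier, and this multiplier satisfies \eqref{eq:fdi}.
\end{proofof}

The supply rates of \cite{MFS} correspond to constant $\Pi$, and $\Pi=\operatorname{diag}(r^2I,-I)$ gives \eqref{eq:circle}. The multiplier in the necessity proof is built from the plant and does not by itself give a test. We now prepare two explicit families.

\subsection{A sharp inequality of Opial type}

The Popov term $\int u\dot y\,dt$ has no sign when the gain varies, but it is bounded by a multiple of $\int|y\dot y|\,dt$. This is the quantity in Opial's inequality \cite{Opi}. For a sinusoid, the Cauchy--Schwarz inequality overestimates it by the factor $\pi/2$. The second derivative allows us to recover that loss.

\begin{theorem}\label{th:opial}
Let $0<\zeta<1$. Every real scalar $y\in H^2$ satisfies
\begin{equation}\label{eq:opial}
\int_\RE|y\dot y|\,dt\le c_\zeta\,\|\ddot y+2\zeta\dot y+y\|^2,\qquad
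c_\zeta=\frac1{4\zeta}\coth\frac{\pi\zeta}{2\sqrt{1-\zeta^2}},
\end{equation}
and $c_\zeta$ is the smallest constant with this property.
\end{theorem}

\begin{proofof}{Theorem \ref{th:opial}}
For an interval $I$ put
\[
\mathcal{E}_I(y)=c_\zeta\int_I\left(\ddot y^2+(4\zeta^2-2)\dot y^2+y^2\right)dt .
\]
The right side of \eqref{eq:opial} is $\mathcal{E}_\RE(y)$, and the integrand is nonnegative where $\dot y=0$. It therefore suffices to prove $\int_I|y\dot y|\le\mathcal{E}_I(y)$ on each component $I$ of the open set $\{\dot y\ne0\}$.

We start from the identity
\[
(\ddot w\pm2\zeta\dot w+w)^2=\ddot w^2+(4\zeta^2-2)\dot w^2+w^2+\frac{d}{dt}\left(2w\dot w\pm2\zeta\dot w^2\pm2\zeta w^2\right).
\]
Let $w\in H^2(I)$ have zero derivative at both ends of $I$, and let $[w^2]_I$ be the increment of $w^2$ over $I$. Since $4\zeta c_\zeta\ge1$, the identity gives
\begin{equation}\label{eq:mono}
\mathcal{E}_I(w)\ge\tfrac12\left|[w^2]_I\right| .
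\end{equation}
Taking $w=y$ settles the case in which $y$ does not change sign on $I$. This includes unbounded $I$, where $y$ is monotone and tends to zero.

In the remaining case we may take $I=(0,T)$ with $y(0)y(T)<0$. Split $y=y_o+y_e$ into its odd and even parts about $T/2$. Both have zero derivative at the ends, and they are orthogonal for $\mathcal{E}_I$. Put $a=y_o(0)$ and $b=y_e(0)$. Then $|b|<|a|$ and
\[
\int_I|y\dot y|\,dt=\tfrac12\left(y(0)^2+y(T)^2\right)=a^2+b^2 .
\]
We claim that
\begin{equation}\label{eq:odd}
\mathcal{E}_I(y_o)\ge a^2 .
\end{equation}
The function $(b/a)y_o+y_e$ has end values $2b$ and $0$, so \eqref{eq:mono} gives $(b/a)^2\mathcal{E}_I(y_o)+\mathcal{E}_I(y_e)\ge2b^2$. Adding $1-(b/a)^2$ times \eqref{eq:odd} gives $\mathcal{E}_I(y)\ge a^2+b^2$, as required.

To prove \eqref{eq:odd}, expand $y_o=\sum a_m\cos(m\pi t/T)$, where all sums over $m$ run over $1,3,5,\dots$. The series converges in $H^2(I)$ because $\dot y_o$ vanishes at the ends. With $\Delta(\omega)=(1-\omega^2)^2+4\zeta^2\omega^2$ we have $\mathcal{E}_I(y_o)=c_\zeta\frac T2\sum\Delta(m\pi/T)a_m^2$. As $a=\sum a_m$, the Cauchy--Schwarz inequality gives
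\begin{equation}\label{eq:cs}
a^2\le\frac{S(T)}{c_\zeta}\,\mathcal{E}_I(y_o),\qquad S(T)=\frac2T\sum\frac1{\Delta(m\pi/T)} .
\end{equation}
Put $\beta=\sqrt{1-\zeta^2}$ and
\[
g(t)=\frac1{2\pi}\int_\RE\frac{e^{j\omega t}}{\Delta(\omega)}\,d\omega=\frac1{4\zeta}\Re\left\{\Big(1-j\frac\zeta\beta\Big)e^{-(\zeta-j\beta)|t|}\right\}.
\]
Poisson summation gives $S(T)=\sum_{l\in\mathbb{Z}}(-1)^lg(lT)$. Summing the geometric series and differentiating, we find
\[
4\zeta S(T)=\frac{\sinh\zeta T-(\zeta/\beta)\sin\beta T}{\cosh\zeta T+\cos\beta T},\qquad
4\zeta S'(T)=\frac{\sinh\zeta T\,\sin\beta T}{\beta(\cosh\zeta T+\cos\beta T)^2}.
\]
The local maxima of $4\zeta S$ lie at $T=k\pi/\beta$ with $k$ odd, and they equal $\coth(k\pi\zeta/(2\beta))$. Hence $\max S=S(\pi/\beta)=c_\zeta$, which proves \eqref{eq:odd}.

For sharpness take $T=\pi/\beta$ and $y=\sum\cos(m\pi t/T)/\Delta(m\pi/T)$. Equality holds in \eqref{eq:cs}, so each half period contributes $y(0)^2$ to $\mathcal{E}$. It contributes at least $y(0)^2$ to $\int|y\dot y|$. A smooth cutoff after $N$ periods adds only terms bounded in $N$, so no smaller constant is possible.
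\end{proofof}

Rescaling time gives, for every $\omega_0>0$,
\begin{equation}\label{eq:rho}
\int_\RE|y\dot y|\,dt\le\int_\RE\rho(\omega)|\hat y|^2d\omega,\qquad
\rho(\omega)=c_\zeta\frac{(\omega_0^2-\omega^2)^2+4\zeta^2\omega_0^2\omega^2}{\omega_0^3}.
\end{equation}
Note that $\rho(\omega_0)/\omega_0=4\zeta^2c_\zeta\to2/\pi$ as $\zeta\to0$.

\subsection{Second-harmonic multipliers}

Let $\K=\Ball_1$ and $J=\operatorname{diag}(I,-I)$. If $u=-K(t)y$, the signal $v=(y,u)$ satisfies $v^\top Jv\ge0$ pointwise. The circle criterion uses only the integral of this function. The integral of a nonnegative function also controls its oscillating components, and this yields further constraints.

\begin{lemma}\label{lem:harm}
Let $\omega_0>5\delta>0$. Partition $[0,\infty)$ into $\Omega_l=[0,\omega_0-5\delta]$, $\Omega_b=[\omega_0-\delta,\omega_0+\delta]$ and the remainder $\Omega_h$. Let $a$ be a complex unit vector with $\alpha:=|a^\top Ja|>0$, and put $Q=\frac\alpha2aa^*-(1+\frac2\alpha)(I-aa^*)$. For each $\tau>0$, the function
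\begin{equation}\label{eq:harm}
\Pi(\omega)=\sqrt3\left(\tau J+I+\tau^2\,\mathbf{1}_{\Omega_h}(\omega)I\right)-\frac\tau2\,\mathbf{1}_{\Omega_b}(\omega)Q,\qquad\omega\ge0,
\end{equation}
extended by $\Pi(-\omega)=\overline{\Pi(\omega)}$, is a differential multiplier of order zero for $\Ball_1$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:harm}}
Let $v\in L^2$ be real with $v^\top Jv\ge0$. Write $v=v_l+v_b+\overline{v_b}+v_h$, where $\hat v_l$, $\hat v_b$ and $\hat v_h$ are the restrictions of $\hat v$ to $\pm\Omega_l$, $\Omega_b$ and $\pm\Omega_h$. Put $w=v-v_h$. Since $v^\top Jv-w^\top Jw=v_h^\top J(v+w)$ and $\|w\|\le\|v\|$,
\[
\int|w^\top Jw|\,dt\le\int v^\top Jv\,dt+2\|v\|\|v_h\| .
\]
The spectrum of $v_b^\top Jv_b$ lies in $[2\omega_0-2\delta,2\omega_0+2\delta]$. All other terms of $w^\top Jw$ have spectrum in $(-\infty,2\omega_0-4\delta]$. Consider the de la Vall\'ee Poussin filter with impulse response
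\[
e^{2j\omega_0t}\,\frac{\sin(3\delta t)\sin(\delta t)}{\pi\delta t^2}.
\]
Its frequency response is $1$ on the first set and $0$ on the second, so it maps $w^\top Jw$ to $v_b^\top Jv_b$. By the Cauchy--Schwarz inequality, the impulse response has $L^1$ norm at most $\sqrt3$. Hence
\begin{equation}\label{eq:second}
\tau\int|v_b^\top Jv_b|\,dt\le\sqrt3\left(\tau\int v^\top Jv\,dt+\|v\|^2+\tau^2\|v_h\|^2\right).
\end{equation}
For a complex vector $x=sa+x'$ with $a^*x'=0$,
\[
|x^\top Jx|\ge\alpha|s|^2-2|s||x'|-|x'|^2\ge x^*Qx .
\]
The left side of \eqref{eq:second} is thus at least $\tau\int_{\Omega_b}\hat v^*Q\hat v\,d\omega$. As $\hat v(-\omega)=\overline{\hat v(\omega)}$, this integral can be shared equally between $\Omega_b$ and $-\Omega_b$, which gives \eqref{eq:harm}.
\end{proofof}

\section{Criteria for $p$-dominance beyond the circle criterion}\label{sec:beyond}

\subsection{A Popov-type criterion}

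\begin{theorem}\label{th:popov}
Let $G$ be scalar with $CB=0$, and assume \eqref{eq:split}. Suppose that for some $q\in\RE$, $\zeta\in(0,1)$ and $\omega_0>0$, with $\rho$ as in \eqref{eq:rho},
\begin{equation}\label{eq:popov}
\inf_{\omega\in\RE}\Big\{1+2q\,\Re\{j\omega G_\lambda(j\omega)\}-r\big(r+2|q|\rho(\omega)\big)|G_\lambda(j\omega)|^2\Big\}>0 .
\end{equation}
Then the loop is absolutely $p$-dominant on $[-r,r]$ with rate $\lambda$. In particular, the conclusions of Theorem~\ref{th:track} and Corollary~\ref{cor:simple} hold for every $C^1$ nonlinearity with $|\varphi'|\le r$.
\end{theorem}

\begin{proofof}{Theorem \ref{th:popov}}
Let $y\in H^2$ and $|u|\le r|y|$. By \eqref{eq:rho}, $|\int u\dot y\,dt|\le r\int\rho|\hat y|^2d\omega$. Hence
\[
\sigma(y,u)=r^2\|y\|^2-\|u\|^2-2q\int u\dot y\,dt+2|q|r\int\rho|\hat y|^2d\omega
\]
defines a differential multiplier of order two. Since $CB=0$, we have $G(s)=O(|s|^{-2})$. For this multiplier \eqref{eq:fdi} is \eqref{eq:popov}, and Theorem~\ref{th:kyp} applies.
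\end{proofof}

For $q=0$ we recover \eqref{eq:circle}, which keeps the inverse Nyquist locus $1/G_\lambda(j\omega)$ outside the disk of radius $r$ centered at the origin. For general $q$, the locus must avoid the disk with center $-jq\omega$ and squared radius $r^2+q^2\omega^2+2r|q|\rho(\omega)$. If $q\neq0$ and $\rho(\omega)<|\omega|$, this radius is less than $r+|q\omega|$. At such frequencies the locus may enter the classical disk.

\subsection{Kalman's condition and exactness of the circle criterion}

Let $G\ne0$ have any number of inputs and outputs, and fix $\lambda$. We compare three margins:
\begin{align*}
r_c&=1/\max_\omega\|G_\lambda(j\omega)\|,\\
r_*&=\sup\{r:\text{the loop is absolutely $p$-dominant on $\Ball_r$}\},\\
r_{\rm lin}&=\inf\{\|K\|:K\text{ is real and $A_K$ has an eigenvalue on the imaginary axis}\}.
\end{align*}
The last one, possibly infinite, is the margin for constant gains that appears in Kalman's conjecture.

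We recall why a quadratic storage on $\Ball_r$, $r>0$, requires $r<r_c$. Such a storage gives $2z^\top P(A_0z+Bu)<0$ for all $(z,u)\ne0$ with $|u|\le r|Cz|$. By the S-lemma \cite[Section 2.6.3]{BEFB}, there is $\tau\ge0$ such that the form
\[
2z^\top P(A_0z+Bu)+\tau(r^2|Cz|^2-|u|^2)
\]
is negative definite. Evaluating its Hermitian extension at $z=(j\omega I-A_0)^{-1}Bu$ gives \eqref{eq:circle}.

\begin{theorem}\label{th:strict}
Assume \eqref{eq:split} and $G\neq0$. Then $r_c\le r_*\le r_{\rm lin}$, and
\[
r_*=r_c\quad\text{if and only if}\quad r_{\rm lin}=r_c .
\]
For scalar $G$, this happens if and only if $|G_\lambda(j\omega)|$ attains its maximum at some frequency where $G_\lambda(j\omega)$ is real.
\end{theorem}

\begin{proofof}{Theorem \ref{th:strict}}
The inequalities follow from the constant multiplier and from Theorem~\ref{th:time} ii). In the scalar case, $j\omega$ is an eigenvalue of $A_K$ exactly when $1+KG_\lambda(j\omega)=0$, which gives the stated description of $r_{\rm lin}=r_c$. It remains to show that $r_{\rm lin}>r_c$ implies $r_*>r_c$. We scale $C$ so that $r_c=1$.

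Call $\omega\ge0$ \emph{critical} if $\|G_\lambda(j\omega)\|=1$. There are finitely many critical frequencies, because $\det(I-G_\lambda^*G_\lambda)$ is rational in $\omega$ and tends to one. At a critical frequency, let $w\ne0$ belong to $U=\ker(I-G_\lambda^*G_\lambda)$ and put $a=(G_\lambda w,w)$. Then $a^*Ja=0$.

We claim that $a^\top Ja\ne0$. Otherwise $|y|=|u|$ for all $(y,u)$ in the real span of $\Re a$ and $\Im a$, so this span is the graph of a real isometry. Extend the isometry by zero on the orthogonal complement of its domain and call it $-K$. Then $\|K\|=1$ and $w=-KG_\lambda w$. The nonzero vector $z=(j\omega I-A_0)^{-1}Bw$ satisfies $A_Kz=j\omega z$, which contradicts $r_{\rm lin}>1$.

The claim has two consequences. First, $\omega=0$ is not critical, since there $w$ could be chosen real. Second, $\dim U=1$, since a complex quadratic form in two or more variables has a nontrivial zero.

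Let $0<\omega_1<\dots<\omega_N$ be the critical frequencies. Let $a_k$ be corresponding vectors of unit length, and put $\alpha_k=|a_k^\top Ja_k|>0$. Choose $\delta>0$ such that $5\delta$ is smaller than $\omega_1$ and than all gaps $\omega_{k+1}-\omega_k$. Let $\Pi_k$ be the multiplier \eqref{eq:harm} with data $\omega_k$, $\delta$, $a_k$, $\tau_k$, and put $\Pi'=\sum_k\Pi_k$. The frequency $\omega_k$ lies in the set $\Omega_h$ of $\Pi_i$ for $i<k$, and in its set $\Omega_l$ for $i>k$. Therefore
\[
a_k^*\Pi'(\omega_k)a_k=\sqrt3\Big(N+\sum_{i<k}\tau_i^2\Big)-\frac{\tau_k\alpha_k}4 .
\]
Choose $\tau_1,\dots,\tau_N$ in this order so that all these numbers are negative.

Consider $v=(G_\lambda(j\omega)w,w)$ on the compact set $\omega\in[0,\infty]$, $|w|=1$. The function $v^*Jv$ is continuous and nonpositive. It vanishes only where $\omega=\omega_k$ and $v$ is a multiple of $a_k$. Since $\Pi'$ is constant near each $\omega_k$, we have $v^*\Pi'v\le-\varepsilon$ on an open neighborhood of this zero set, for some $\varepsilon>0$. Outside that neighborhood, $v^*\Pi'v$ is bounded and $v^*Jv$ is bounded away from zero. For large $\tau_0$, the multiplier $\Pi'+\tau_0J$ thus satisfies \eqref{eq:fdi} for $\omega\ge0$, and by conjugation for all $\omega$.

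Theorem~\ref{th:kyp} now provides a storage on $\Ball_1$. With $\varepsilon$ halved, \eqref{eq:diss} persists on $\Ball_r$ for some $r>1$.
\end{proofof}

\begin{example}
The strict case occurs for every $p$. Take
\[
G_\lambda(s)=\Big(\frac{b+s}{b-s}\Big)^p\frac1{s^2+s+1},\qquad b>0 .
\]
The gain peaks only at $\omega=\pm1/\sqrt2$, and for large $b$ the value there is not real. Hence $r_*>r_c$.
\end{example}

\section{A $2$-dominant oscillator with no quadratic storage}\label{sec:ex}

Consider a minimal realization of
\begin{equation}\label{eq:plant}
G(s)=\frac1{D(s+\lambda)},\qquad D(s)=(s^2+1)^2+\kappa s,\qquad 0<\kappa\le1 .
\end{equation}
Here $G_\lambda=1/D$, and the characteristic polynomial of $A_k$ is $D+k$.

\subsection{Dominance margins}

\begin{proposition}\label{prop:ex}
The plant \eqref{eq:plant} satisfies \eqref{eq:split} with $p=2$. Moreover:
\begin{enumerate}
\item[i)] $2$-dominance on $[-r,r]$ with a quadratic storage, at any constant rate, requires $r<\kappa(1+\sqrt\kappa/2)$;
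\item[ii)] at the rate $\lambda$ we have $r_*/\kappa\to\pi/2$ as $\kappa\to0$, and Theorem~\ref{th:popov} attains this limit;
\item[iii)] for $\kappa=0.01$, Theorem~\ref{th:popov} certifies $r=0.014$, whereas the bound in i) is $0.0105$.
\end{enumerate}
\end{proposition}

\begin{proofof}{Proposition \ref{prop:ex}}
$D$ has no imaginary root. The number of its roots in $\mathbb{C}_+$ is even because $D(0)>0$. It is neither $0$ nor $4$ because the roots sum to zero.

i) A rate $\lambda'$ compatible with $p=2$ corresponds to a line $\Re s=\lambda-\lambda'$ with two roots of $D$ on each side. As $\theta$ decreases from $1$ to $0$, the roots of $(s^2+1)^2+\theta\kappa s$ move continuously to $\pm j$. So for some $\theta$ one of them, say $s$, lies on the line. If $|s|>1$, then $4|s|(|s|-1)^2\le|s^2+1|^2\le\kappa|s|$. In all cases $|s|\le1+\sqrt\kappa/2$. The circle margin at the rate $\lambda'$ is at most $|D(s)|=(1-\theta)\kappa|s|$, and i) follows.

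ii) Take $\omega_0=1$ and $q\ge0$, and write $X=\omega^2-1$. The expression in \eqref{eq:popov} tends to one as $|\omega|\to\infty$. After multiplication by $|D(j\omega)|^2$, the criterion becomes
\begin{equation}\label{eq:expoly}
X^4+(\kappa^2+2q\kappa)\omega^2-r^2-2rq\,c_\zeta(X^2+4\zeta^2\omega^2)>0\qquad\text{for all }\omega .
\end{equation}
Let $r=\theta\kappa$ with $0<\theta<\pi/2$. Choose $\zeta$ with $4\zeta^2c_\zeta\theta<1$, and then $q_0>0$ with $1+2q_0(1-4\zeta^2c_\zeta\theta)>\theta^2$. For $q=q_0\kappa$, the left side of \eqref{eq:expoly} is $X^4+\kappa^2\psi(X)$, where $\psi$ is a quadratic polynomial independent of $\kappa$ with $\psi(0)>0$. Since $\psi(X)/X^4$ is bounded outside any neighborhood of $X=0$, \eqref{eq:expoly} holds for small $\kappa$. Hence $\liminf r_*/\kappa\ge\pi/2$.

For the opposite bound we use parametric resonance. Fix $\eta\in(0,1)$ and put $\theta=\pi/(2(1-\eta^2))$. Let $u(t)=-\theta\kappa\operatorname{sign}(\sin t)|\cos t|$ where $|\cos t|\ge\eta$, and $u(t)=0$ elsewhere. This signal has only odd harmonics, and its first harmonic is $-\kappa\sin t$. Since $D(j)=j\kappa$ and $|D(jm)|\ge(m^2-1)^2$, the periodic solution of $D(d/dt)y=u$ satisfies
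\[
|y(t)-\cos t|\le\theta\kappa\sum_{|m|\ge3}(m^2-1)^{-2}\le\theta\kappa .
\]
For small $\kappa$ it follows that $|u|\le\theta\kappa(1-\theta\kappa/\eta)^{-1}|y|$. The gain equal to $-u/y$ where $u\ne0$, and to zero elsewhere, gives a nonzero periodic solution of \eqref{eq:ltv}. By Theorem~\ref{th:time}, $\limsup r_*/\kappa\le\theta$. Now let $\eta\to0$.

iii) Take $\zeta=1/2$ and $q=1$. We have $c_{1/2}=\frac12\coth\frac{\pi}{2\sqrt3}<0.7$. With $w=10X$, the left side of \eqref{eq:expoly} is at least
\[
X^4-0.0196X^2+0.0005X+0.000304=10^{-4}\left[(w^2-1)^2+0.04w^2+0.5w+2.04\right].
\]
This is positive because $0.5^2<4\cdot0.04\cdot2.04$.
\end{proofof}

\subsection{Limit cycle oscillations}

Take $\kappa=0.01$, $\lambda=0.05$, $r=0.014$ and
\[
\varphi(y)=r(2\tanh y-y).
\]
The slope of $\varphi$ fills $(-r,r]$. By Proposition~\ref{prop:ex}, this loop is absolutely $2$-dominant, although it is not strictly $2$-dominant in the sense of \cite{MFS} at any rate. We show that every solution outside the two-dimensional stable manifold of the origin converges to a periodic orbit.

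For $|k|\le r$, the polynomial $D+k$ has neither real nor imaginary roots. Its roots are therefore $\mu\pm j\omega_1$ and $-\mu\pm j\omega_2$ with $\mu>0$. Comparing coefficients gives
\[
k=4\mu^2+4\mu^4-\frac{\kappa^2}{16\mu^2}.
\]
So $\mu$ increases with $k$, and $\mu=\lambda$ at $k=0.007525$. Taking $k=-r$ shows that $A+rBC$ is Hurwitz. All solutions of $\dot x=(A+rBC)x-2rB\tanh y$ are thus bounded for $t\ge0$. The origin is the only fixed point, because $D(\lambda)>r$. Taking $k=r$ shows that it is hyperbolic, with two unstable eigenvalues and two eigenvalues of real part less than $-\lambda$.

Suppose that an $\omega$-limit set contains the origin and some other point. By the Butler--McGehee lemma \cite{SW}, a compact $\omega$-limit set that strictly contains a hyperbolic fixed point contains another point of its stable manifold. The solution $x$ through this point is bounded on $\RE$ and decays faster than $e^{-\lambda t}$. Then $e^{\lambda t}x(t)$ is a nonzero bounded solution of \eqref{eq:ltv}, which Theorem~\ref{th:time} excludes. The assertion now follows from Corollary~\ref{cor:simple}.

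\begin{remark}
The Poincar\'e--Bendixson theorems for monotone cyclic feedback systems \cite{MS} and for $2$-cooperative systems \cite{WMa} do not cover this example in any linear coordinates. They would require $A_k$ or its second additive compound to be similar to a Metzler matrix, and the square of a Metzler matrix has nonnegative trace. For the roots $s_i$ of $D+k$, these traces are $\sum s_i^2=-4$ and $\sum_{i<l}(s_i+s_l)^2=-8$.
\end{remark}

\section{Conclusions}

For strictly proper plants, compact convex sets of slopes and a constant rate, dynamic multipliers characterize dominance with a homogeneous storage. This property reduces the asymptotic behavior to dimension $p$, just as quadratic dominance does. On the sectors of the circle criterion, explicit multipliers improve the margin whenever constant gains leave room for improvement. For scalar plants of relative degree at least two, a closed-form test contains the circle criterion and can be asymptotically exact. Unbounded sectors, state-dependent rates and closed-form multivariable tests are left for future work.

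\end{document}
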